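\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{probdef}{Problem-Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{$d+1$ neurons are necessary and sufficient for approximate interpolation by ReLU neural ODEs in dimension $d\ge3$}
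\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a ReLU neural ODE in $\R^d$, with fixed width $p$ and a fixed number $L$ of switches in time, can steer every finite set of distinct inputs arbitrarily close to prescribed targets. For $d\ge3$ and $p\ge4$, we prove that this happens if and only if $p(L+1)\ge d+1$. Neither the number of points nor the accuracy enters the condition. In particular, for $d\ge3$, an autonomous equation with $d+1$ neurons and no additional state variables approximately interpolates every finite dataset, and no architecture with fewer neurons does so.

The plane behaves differently. There, width four and one switch suffice, while the autonomous model has a worst-case error of exact order $1/p$ over datasets in the unit disc. For every $d\ge2$, these results replace the autonomous error bound $O(\log(p)\,p^{-1/d})$ of \'Alvarez-L\'opez, Hadj Slimane and Zuazua by the optimal one. The weights are unconstrained, and in general they must diverge as the error tends to zero. The main construction is an oscillator that grazes the hyperplane of a neuron and imitates a bouncing ball. One real parameter selects the rebounds of all data points independently.
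\end{abstract}

\noindent\textbf{Keywords:} neural ODEs, minimal width, depth, approximate simultaneous controllability, autonomous flows, Kronecker's theorem.

\section{Introduction}

A neural ODE of \emph{width} $p$ is the control system
\begin{equation}\label{eq:node}
\dot\bx=\sum_{i=1}^p\bw_i(t)\,\sigma\big(\ba_i(t)\cdot\bx+b_i(t)\big),\qquad t\in(0,T),
\end{equation}
where $\bx,\bw_i,\ba_i\in\R^d$, $b_i\in\R$ and $\sigma(z)=\max\{z,0\}$. We take piecewise constant controls with at most $L$ discontinuities, or \emph{switches}. Each interval of constancy is a layer, so the \emph{depth} is $L+1$ and the model has $p(L+1)$ neurons in total. When $L=0$, the equation is autonomous and the model is called \emph{shallow}.

A basic test of an architecture $(p,L)$ is whether its flow can carry $N$ inputs to $N$ targets. Ruiz-Balet and Zuazua \cite{RZ} did this in dimension $d\ge2$ with $p=1$ and a number of switches that grows with $N$. \'Alvarez-L\'opez, Hadj Slimane and Zuazua \cite[Theorem 1]{AHZ} showed that width can be traded for depth, since $2\lceil N/p\rceil$ layers suffice. For the shallow model and general data, they turned to approximate interpolation and obtained an error
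\begin{equation}\label{eq:old}
O\big(\log(p)\,p^{-1/d}\big),
\end{equation}
with a constant that depends on the Lipschitz constant of a vector field interpolating the data \cite[Theorem 7]{AHZ}.

Exact interpolation without switches has been obtained since then. In \cite{ALZ}, it is achieved with $2N$ neurons whose biases are affine in time. Liu, L\"u and Zuazua \cite{LLZ} achieve it for the shallow model itself, with a bound on the width that depends on the number of points and on their separation. In all these results, the architecture grows with the dataset or with the accuracy.

Universal models of fixed size are known in other settings. Cuchiero, Larsson and Teichmann \cite{CLT} interpolate any dataset with five vector fields, leaving the time dependence of the controls unrestricted. Yarotsky \cite{Y} and Shen, Yang and Zhang \cite{SYZ} reach arbitrary accuracy with feedforward networks of fixed size and specially chosen activations. Closest to our question, Zhang, Lu and Zhao \cite{ZLZ} obtain universality from the autonomous dynamics of a ReLU network of fixed size. Their network has several hidden layers, and it acts on an enlarged state space between affine input and output maps.

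Our aim is to find how far \eqref{eq:old}, and the exchange between width and depth, can be improved for approximate interpolation by \eqref{eq:node} itself. There is one elementary obstruction. Since $\sigma\ge0$, every displacement is a nonnegative combination of the vectors $\bw_i$, and it takes $d+1$ vectors to span $\R^d$ positively \cite{Davis}. We prove that, for $d\ge3$ and $p\ge4$, there is no other obstruction. The worst-case error of the shallow model therefore does not decay gradually when $d\ge3$: it is that of the identity map up to $p=d$, and it is zero from $p=d+1$ on. In the plane, topology gives a second obstruction, and we show that the optimal rate is $1/p$.

Several ideas in the proofs come from earlier work. Storing a finite table in one real number through an irrational winding is the device of \cite{Y,SYZ}. The bouncing ball whose rebound depends on a fast phase is a classical model \cite{Holmes}, and prescribing the itinerary of one orbit in a singular limit is the idea of anti-integrability \cite{AA}. The exponent $3/2$ produced by grazing in a continuous vector field is also well known \cite{dBBC}. The work here is to realize these mechanisms with the least possible number of neurons, for $N$ given initial points at once, while controlling every coordinate, including those that run the mechanism.

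\subsection{Roadmap}
Section~\ref{sec:main} states the results, first the threshold $p(L+1)\ge d+1$ and then the planar rate. Section~\ref{sec:disc} summarizes their consequences and lists open questions. Section~\ref{sec:proofs} contains the proofs.

\subsection{Notation}
\begin{itemize}
\item The $k$-th coordinate of $\bx$ is $x^{(k)}$, and $\be_k$ is the $k$-th canonical vector.
\item A \emph{field of width $p$} is a map $\bx\mapsto\sum_{i=1}^p\bw_i\sigma(\ba_i\cdot\bx+b_i)$. A constant term costs one neuron, with $\ba_i=0$ and $b_i=1$.
\item $\cF_d(p,L)$ is the set of time-$T$ maps of \eqref{eq:node} with at most $L$ switches. Rescaling the $\bw_i$ shows that it is the set of compositions of $L+1$ time-one maps of fields of width $p$. In particular, it does not depend on $T>0$.
\item Points are \emph{distinct modulo} $\bc\ne0$ if no two of them differ by a multiple of $\bc$.
\end{itemize}

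\section{Main results}\label{sec:main}

\subsection{Approximate simultaneous control}

A \emph{dataset} is a finite family $\cD=\{(\bx_n,\by_n)\}_{n=1}^N\subset\R^d\times\R^d$ with distinct inputs $\bx_n$. The targets $\by_n$ are arbitrary.

\begin{probdef}
Determine the worst-case error
\[
E_d(p,L)=\sup_{\cD}\ \inf_{\Phi\in\cF_d(p,L)}\ \max_{n}|\Phi(\bx_n)-\by_n|,
\]
where the supremum runs over datasets of every size with inputs and targets in the closed unit ball. We call the architecture $(p,L)$ \emph{universal} if $E_d(p,L)=0$. By scaling, this means that every dataset in $\R^d$ can be interpolated within every error $\varepsilon>0$.
\end{probdef}

The zero control gives $E_d(p,L)\le2$. Our main theorem says that, for $p\ge4$ and apart from the planar shallow model, the only values taken are $2$ and $0$.

\begin{theorem}\label{th:main}
Let $d\ge2$, $p\ge1$ and $L\ge0$.
\begin{enumerate}
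\item[(i)] If $p(L+1)\le d$, then $E_d(p,L)=2$.
\item[(ii)] If $p(L+1)\ge d+1$, $p\ge4$ and $(d,L)\ne(2,0)$, then $E_d(p,L)=0$.
\end{enumerate}
\end{theorem}

Following \cite{AHZ}, we measure the complexity of an architecture by its number of parameters, $\kappa=(L+1)p(2d+1)$. Part (i) holds for every width, so Theorem~\ref{th:main} identifies an optimal design.

\begin{corollary}\label{cor:design}
Let $d\ge3$. The shallow model is universal if and only if $p\ge d+1$. For each $p\ge4$, the least depth of a universal architecture is
\[
L+1=\left\lceil\frac{d+1}{p}\right\rceil .
\]
Among all universal architectures, the least complexity is $\kappa=(d+1)(2d+1)$, and the shallow model attains it.
\end{corollary}

\begin{remark}\label{rem:exact}
Approximate interpolation cannot be replaced by exact interpolation here. For fixed inputs, Gr\"onwall's inequality shows that the map from the $\kappa$ parameters to the $N$ outputs is locally Lipschitz. If $Nd>\kappa$, its image has measure zero in $\R^{Nd}$. For almost all targets, the error zero is then not attained, and by compactness the weights must diverge as $\varepsilon\to0$.
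\end{remark}

\begin{remark}
Part (ii) extends to any Lipschitz activation $\tilde\sigma$ with $\sup|\tilde\sigma-\sigma|<\infty$, because $\tilde\sigma(\lambda z)/\lambda\to\sigma(z)$ uniformly as $\lambda\to\infty$. Part (i) only uses that the activation is nonnegative. Hence Theorem~\ref{th:main} also holds for the softplus function $\log(1+e^z)$.
\end{remark}

For $d\ge3$, all cases of part (ii) come from one construction. Given $m\ge2$ and a vector $\bc\ne0$, let $\cG_m(\bc)$ be the class of fields
\begin{equation}\label{eq:G}
\bV(\bx)=\bw_0+(\ba_0\cdot\bx)\,\bc+\sum_{i=1}^{m-1}\bw_i\,\sigma(\ba_i\cdot\bx+b_i),
\qquad \ba_0,\dots,\ba_{m-1}\perp\bc .
\end{equation}

\begin{proposition}\label{prop:core}
Let $m\ge4$ and $\bc\in\R^m\setminus\{0\}$. Let $\cD$ be a dataset in $\R^m$ whose inputs are distinct modulo $\bc$. For every $\varepsilon>0$, there is a field in $\cG_m(\bc)$ whose time-one map $G$ satisfies $\max_n|G(\bx_n)-\by_n|<\varepsilon$.
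\end{proposition}

If we discard the coordinate along $\bc$, then \eqref{eq:G} becomes a field of width $m$ in $\R^{m-1}$. This gives the shallow case. If we keep that coordinate, the first two terms of \eqref{eq:G} can be imitated by one neuron, at the price of a large translation along $\bc$. We arrange the translations of successive layers to cancel, which gives the remaining cases.

The idea behind Proposition~\ref{prop:core} is the following. An affine change of variables places the data in a very small box near a circular orbit of a linear oscillator. The circle is almost tangent to the hyperplane of a neuron. The gap between them, observed over many revolutions, moves like a ball that falls and rebounds. The strength of a rebound depends on the phase of the oscillator at the moment the gap closes. If these phases could be chosen freely, a single ball would be locally controllable in all $m$ coordinates. We show that the phases of all $N$ balls at all their rebounds can be prescribed, up to any error, by adjusting the ratio between the two time scales.

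\subsection{The shallow model in the plane}

In the case excluded from Theorem~\ref{th:main}(ii), no width is universal.

\begin{theorem}\label{th:plane}
For every $p\ge1$,
\[
\frac{1}{720\,p}\le E_2(p,0)\le\frac{28}{p}.
\]
The lower bound holds already for a dataset of $64p^2$ pairs that is interpolated exactly, in time $T$, by an autonomous field with Lipschitz constant at most $3\pi/T$.
\end{theorem}

The upper bound improves the planar rate $\log(p)\,p^{-1/2}$ in \eqref{eq:old}, and its constant is the same for all datasets in the unit disc. The lower bound shows that $1/p$ cannot be improved, even for data generated by fields with a fixed Lipschitz constant, which is the setting of \eqref{eq:old}.

\section{Discussion}\label{sec:disc}

\subsection{Conclusions}
For approximate interpolation with $d\ge3$ and $p\ge4$, width and depth are exactly interchangeable, since universality depends only on the product $p(L+1)$. The threshold is set by the dimension, whereas for exact interpolation it must grow with $N$. In the plane they are not interchangeable: two layers of four neurons are universal, and a single layer of any width is not.

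It also follows that, above the threshold, a positive lower bound on the error for finite datasets must involve more than the architecture, for instance the size or the precision of the weights. Our controls establish what the model can represent. They are very sensitive to perturbations and are not intended as a training method.

\subsection{Open questions}
\textbf{1. Widths below four.} Theorem~\ref{th:main}(i) holds for all $p$, but the construction needs four neurons in a layer. We do not know whether depth $\lceil(d+1)/3\rceil$ suffices when $p=3$ and $d\ge3$.

\noindent\textbf{2. Size of the weights.} The proof uses Kronecker's theorem and gives no bound on the weights. How fast must they grow with $N$ and $1/\varepsilon$ for the shallow model of width $d+1$, when the inputs are well separated?

\noindent\textbf{3. A single field.} Our field depends on the data through an affine change of variables and a few scalar parameters. For $d\ge3$, is there one field of width $d+1$ whose time maps, up to affine conjugation, approximately interpolate every dataset?

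\section{Proofs}\label{sec:proofs}

\subsection{Basic dynamics}

The class $\cF_d(p,L)$ is invariant under conjugation by invertible affine maps. An invertible affine map with linear part $A$ carries $\cG_m(\bc)$ to $\cG_m(A\bc)$. Fields of width $p$ and fields in $\cG_m(\bc)$ can be multiplied by positive constants, so any positive time can be used in place of time one.

We use Kronecker's theorem in the following form \cite[Chapter XXIII]{HW}. If $\omega_1,\dots,\omega_N$ are linearly independent over $\Q$, then for every $s_0$ the set $\{s(\omega_1,\dots,\omega_N):s\ge s_0\}$ is dense modulo $\mathbb{Z}^N$.

Fix $m\ge4$ and put $\beta_l=l/m$ for $1\le l\le m-4$. We introduce two auxiliary systems with state
\[
\xi=(Y,g,\Psi,q_1,\dots,q_{m-4},I)\in\R^m .
\]
Here $Y$ and $g$ are the position and velocity of a ball, and the other coordinates are counters. There are no $q_l$ when $m=4$. Between jumps, both systems follow
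\begin{equation}\label{eq:flight}
\frac{dY}{d\tau}=g,\qquad\frac{dg}{d\tau}=1,\qquad\frac{dI}{d\tau}=Y,\qquad\frac{d\Psi}{d\tau}=\frac{dq_l}{d\tau}=0 .
\end{equation}
A \emph{kick of depth} $h\ge0$ is the jump
\begin{equation}\label{eq:kick}
g\mapsto g-h^{3/2},\qquad\Psi\mapsto\Psi+h^{7/2},\qquad q_l\mapsto q_l+\sigma(h-\beta_l)^{3/2}.
\end{equation}

\paragraph{The controlled ball.}
Starting from $Y<0$, the ball first reaches the wall $Y=0$ with speed $\nu_0$ at time $\tau_1$, where
\begin{equation}\label{eq:first}
\nu_0=\sqrt{g^2-2Y},\qquad\tau_1=\nu_0-g .
\end{equation}
At the $i$-th impact, we choose the outgoing speed $\nu_i>0$ and apply the kick of depth
\[
h_i=(\nu_{i-1}+\nu_i)^{2/3}.
\]
This changes $g$ from $\nu_{i-1}$ to $-\nu_i$, and the next impact occurs at $\tau_{i+1}=\tau_i+2\nu_i$. A trajectory on $[0,\tau_*]$ is \emph{admissible} if $\tau_*$ is not an impact time and all the speeds $\nu_0,\nu_1,\dots$ lie in $(9,13)$. In that case
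\begin{equation}\label{eq:adm}
1<h_i<9<\min\{\nu_{i-1},\nu_i\}.
\end{equation}

\paragraph{The sampled ball.}
This system has a step $\delta>0$ and no control. The wall is tested only at the \emph{sampling times} $\tau\in\delta(\mathbb{Z}+\frac12)$. At each of them, we apply the kick of depth $h=\sigma(Y/\delta)$, together with the corrections
\begin{equation}\label{eq:corr}
\Psi\mapsto\Psi+\frac{J_1^2}{4\pi J_3}\sqrt\delta\,(g_+^2-g_-^2),\qquad
I\mapsto I+\Big(1-\frac{J_2}{J_1}\Big)\delta\,h^{5/2}.
\end{equation}
Here $g_-$ and $g_+$ are the velocities before and after the kick, and
\[
J_k=\int_\R\sigma(1-s^2/2)^k\,ds .
\]
Nothing happens at a sampling time where $Y\le0$. We write $S_\delta^\tau(\xi)$ for the state at time $\tau$ of the sampled ball started at $\xi$.

\subsection{Proof of Proposition~\ref{prop:core}}

We use three lemmas, proved after the main argument. The first says that one controlled ball is locally controllable, up to a fixed drift of the counters.

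\begin{lemma}\label{lem:local}
There are a neighbourhood $B$ of $\xi_*=(-50,0,\dots,0)$, a time $\tau_*>0$, an integer $M\ge1$ and a vector $\mu\in\R^m$ with $\mu^{(1)}=\mu^{(2)}=0$, with the following property. For all $\xi,\eta\in B$, some admissible trajectory on $[0,\tau_*]$ with $M$ impacts joins $\xi$ to $\eta+\mu$.
\end{lemma}

The second says that the step $\delta$ can replace the controls of $N$ balls.

\begin{lemma}\label{lem:phases}
Consider $N$ admissible trajectories on $[0,\tau_*]$, each with $M$ impacts, joining $\xi_n$ to $\xi_n'$. Assume that their first impact times are linearly independent over $\Q$. Then there is a sequence $\delta_j\to0$ such that, with $R_j=\lfloor\tau_*/\delta_j\rfloor$,
\[
S_{\delta_j}^{\delta_jR_j}(\xi_n)\longrightarrow\xi_n'\qquad(n=1,\dots,N).
\]
\end{lemma}

The third says that the sampled ball is a limit of fields of the form \eqref{eq:G}.

\begin{lemma}\label{lem:graze}
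Let $\delta>0$, let $R\ge1$ be an integer, and let $\mu\in\R^m$ satisfy $\mu^{(1)}=\mu^{(2)}=0$. Then the map $\xi\mapsto S_\delta^{\delta R}(\xi)-\mu$ is a pointwise limit on $\R^m$ of time-one maps of fields in $\cG_m(\be_m)$.
\end{lemma}

\noindent\textbf{Step 1: Placing the data.}
Choose linear coordinates in which $\bc=\be_m$ and the numbers $x_n^{(1)}$ are distinct. This is possible because the inputs are distinct modulo $\bc$. For $(s,s')$ in a small disc around the origin, the affine map
\[
P(\bx)=\xi_*+\big(s\,x^{(1)},\,s'x^{(2)},\dots,s'x^{(m)}\big)
\]
sends all inputs and targets into $B$. Let $f_n(s,s')$ be the first impact time \eqref{eq:first} of $P(\bx_n)$. These functions are analytic, and
\[
f_n(s,0)=\sqrt{100-2s\,x_n^{(1)}} .
\]
Suppose that $\sum_n\lambda_nf_n\equiv0$. Expanding in powers of $s$ gives $\sum_n\lambda_n(x_n^{(1)})^k=0$ for every $k\ge0$, so all $\lambda_n$ vanish by the Vandermonde determinant. Each nontrivial rational combination of the $f_n$ therefore vanishes only on a null set. We fix $s,s'\ne0$ for which the $N$ first impact times are linearly independent over $\Q$.

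\smallskip
\noindent\textbf{Step 2: Steering.}
By Lemma~\ref{lem:local}, an admissible trajectory joins each $P(\bx_n)$ to $P(\by_n)+\mu$. Given $\varepsilon'>0$, Lemma~\ref{lem:phases} provides $\delta$ and $R$ such that
\[
\max_n\big|S_\delta^{\delta R}(P(\bx_n))-\mu-P(\by_n)\big|<\varepsilon' .
\]
With $\delta$ and $R$ now fixed, Lemma~\ref{lem:graze} gives a field in $\cG_m(\be_m)$ whose time-one map sends each $P(\bx_n)$ within $\varepsilon'$ of $P(\by_n)$. The map $P$ is invertible, preserves the direction $\be_m$ and does not depend on $\varepsilon'$. Conjugating by $P$ and taking $\varepsilon'$ small proves the proposition.\qed

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Take $M=2(m-1)$ and
\[
\nu_{2j-1}=\alpha_j\quad(1\le j\le m-1),\qquad\nu_{2j}=10\quad(1\le j\le m-2).
\]
The $m$ controls are $\alpha_1,\dots,\alpha_{m-1}$ and $\nu_M$. The reference trajectory starts at $\xi_*$, so that $\nu_0=10$. It has $\nu_M=10$ and values $\alpha_j\in(9,13)$ to be chosen below. Let $\tau_*$ be its last impact time plus $10$. We keep $\tau_*$ fixed when varying the initial state and the controls.

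Near the reference trajectory, the state at time $\tau_*$ is a smooth function of the initial state and the controls, because $h_i>1>\beta_l$. Its first two coordinates are given by
\[
g(\tau_*)=\tau_*-\tau_M-\nu_M,\qquad Y(\tau_*)=\tfrac12\big(g(\tau_*)^2-\nu_M^2\big).
\]
The reference trajectory ends with $(Y,g)=(-50,0)$. Its endpoint is thus $\xi_*+\mu$ for some $\mu$ with $\mu^{(1)}=\mu^{(2)}=0$.

We differentiate the endpoint at the reference controls. First,
\[
\frac{\partial Y}{\partial\nu_M}=-10,\qquad\frac{\partial Y}{\partial\alpha_j}=0 .
\]
The flight with speed $\alpha_j$ lasts $2\alpha_j$ and contributes $-\frac23\alpha_j^3$ to $I$. Lengthening it shortens the last flight, which ends at $Y=-50$, by the same amount. The two kicks adjacent to it have depth $h=(10+\alpha_j)^{2/3}$. Hence
\begin{equation}\label{eq:jac}
\frac{\partial g}{\partial\alpha_j}=-2,\quad
\frac{\partial\Psi}{\partial\alpha_j}=\frac{14}{3}h^2,\quad
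\frac{\partial q_l}{\partial\alpha_j}=2\sqrt{1-\frac{\beta_l}{h}},\quad
\frac{\partial I}{\partial\alpha_j}=100-2\big(h^{3/2}-10\big)^2 .
\end{equation}

These $m-1$ functions of $h$ are linearly independent on every open subinterval of $(1,\infty)$. Indeed, suppose that a linear relation involves some of the square roots, and let $\beta_l$ be the largest threshold that occurs. By analyticity, the relation holds for all $h>\beta_l$. As $h\downarrow\beta_l$, exactly one of its terms has an unbounded derivative, which is impossible. The other three functions grow like $1$, $h^2$ and $h^3$, so they are independent too.

We can therefore choose $\alpha_1,\dots,\alpha_{m-1}\in(9,13)$ so that the square matrix \eqref{eq:jac} is invertible. The full Jacobian with respect to the controls is then block triangular and invertible. The implicit function theorem gives $B$. Admissibility and the number of impacts persist near the reference trajectory.
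\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phases}]
\textbf{Step 1: One bounce.}
Put $\Omega=1/\delta$. Suppose that the sampled ball crosses $Y=0$ upwards at time $\tau$ with speed $\nu$. Its \emph{phase} $\theta\in[0,1)$ is defined by
\begin{equation}\label{eq:phase}
\theta\equiv\tfrac12-\Omega\tau\pmod 1 .
\end{equation}
The next sampling time is $\tau+\delta\theta$. There the ball receives a kick of depth $h$ and leaves with velocity $-b$, where
\[
h=\nu\theta+\tfrac12\delta\theta^2,\qquad b=h^{3/2}-\nu-\delta\theta .
\]
It then follows the parabola $Y=\delta h-bs+s^2/2$, where $s$ is the time since the kick.

Call the bounce \emph{simple} if $h+\delta/2<b$. In that case $Y<0$ at the following sampling time. There is then no further kick until the next upward crossing, whose speed and time are
\begin{equation}\label{eq:return}
\nu^+=\sqrt{b^2-2\delta h},\qquad\tau^+=\tau+\delta\theta+b+\nu^+ .
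\end{equation}
At $\delta=0$, these formulas become
\begin{equation}\label{eq:return0}
h=\nu\theta,\qquad\nu^+=(\nu\theta)^{3/2}-\nu,\qquad\tau^+=\tau+2\nu^+,\qquad
\frac{\partial\tau^+}{\partial\theta}=3\nu^{3/2}\theta^{1/2}.
\end{equation}
This is an impact of the controlled ball, with $\theta=(\nu+\nu^+)^{2/3}/\nu$. If $\nu,\nu^+\in(9,13)$, then \eqref{eq:adm} gives $0<\theta<1$ and $h<\nu^+$. So, near such a point $(\nu,\theta,\delta=0)$, bounces are simple and \eqref{eq:return} is smooth in $(\tau,\nu,\theta,\delta)$.

\smallskip
\noindent\textbf{Step 2: Prescribing the phases.}
The first crossing of the $n$-th sampled ball has time $\tau_{n,1}$ and speed $\nu_{n,0}$ given by \eqref{eq:first}. They do not depend on $\delta$. Let $\Theta_k$ be the open set of arrays $(\theta_{n,i})_{n\le N,\,i\le k}\in(0,1)^{Nk}$ for which the recursion \eqref{eq:return0}, started from these values, keeps all speeds in $(9,13)$.

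Call an array in $\Theta_k$ \emph{attainable} if there is a sequence $\Omega_j\to\infty$ along which the first $k$ bounces of all the balls are simple and their phases converge to the array. By a diagonal argument, the attainable arrays form a relatively closed subset of $\Theta_k$. We prove by induction that all arrays are attainable. For $k=1$, this follows from \eqref{eq:phase} and Kronecker's theorem.

Assume the claim for $k$. Fix an array $(\theta_{n,i})\in\Theta_k$, with speeds $\nu_{n,i}$, and a sequence $\Omega_j$ that attains it. Define
\[
\Lambda_{n,1}=\tau_{n,1},\qquad
\Lambda_{n,i+1}=-3\,\nu_{n,i-1}^{3/2}\,\theta_{n,i}^{1/2}\,\Lambda_{n,i}\quad(1\le i\le k).
\]
For fixed $s\in\R$, replace $\Omega_j$ by $\Omega_j+s\,\Omega_j^{-k}$, and denote by $\Delta$ the resulting change in a quantity. Dropping the index $n$, we claim that, as $j\to\infty$,
\begin{equation}\label{eq:scales}
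\Delta(\Omega\tau_i)=\Omega_j^{\,i-1-k}\big(s\Lambda_i+o(1)\big),\qquad1\le i\le k+1 .
\end{equation}
For $i=1$ this is clear, since $\Delta\tau_1=\Delta\nu_0=0$. Suppose that it holds for some $i\le k$, and that $\Delta\tau_i$ and $\Delta\nu_{i-1}$ are $O(\Omega_j^{\,i-2-k})$. The right-hand side of \eqref{eq:scales} tends to zero, and the limiting phase lies in $(0,1)$. So $\Delta\theta_i=-\Delta(\Omega\tau_i)$ for large $j$, and the $i$-th bounce remains simple. Also $\Delta\delta=O(\Omega_j^{-k-2})$. The mean value theorem applied to \eqref{eq:return}, with the derivative in \eqref{eq:return0}, gives
\[
\Delta\nu_i=O\big(\Omega_j^{\,i-1-k}\big),\qquad
\Delta\tau_{i+1}=\Omega_j^{\,i-1-k}\big(s\Lambda_{i+1}+o(1)\big).
\]
Since $\Delta(\Omega\tau_{i+1})=\Omega_j\Delta\tau_{i+1}+O(\Omega_j^{-k})$, this proves \eqref{eq:scales} for $i+1$, together with the two auxiliary bounds.

The perturbation thus leaves the limits of the first $k$ phases unchanged. Pass to a subsequence along which the unperturbed vector of $(k+1)$-th phases converges to some $\vartheta\in\R^N/\mathbb{Z}^N$. By \eqref{eq:scales}, the perturbed vector converges to
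\[
\vartheta-s\,(\Lambda_{1,k+1},\dots,\Lambda_{N,k+1}).
\]
If the numbers $\Lambda_{n,k+1}$ are linearly independent over $\Q$, these limits are dense in the torus as $s$ varies. Every extension of our array to $\Theta_{k+1}$ is then attainable.

Finally, $\Lambda_{n,k+1}$ equals $\theta_{n,k}^{1/2}$ times a nonzero number that depends only on the phases with index $i<k$. The independence therefore holds for almost every array in $\Theta_k$. Hence the attainable arrays are dense in $\Theta_{k+1}$, and closedness completes the induction.

\smallskip
\noindent\textbf{Step 3: Convergence.}
The given trajectories define an array in $\Theta_M$. Along a sequence that attains it, the crossing times, speeds and depths of the sampled balls converge to those of the given trajectories. So do the $(M+1)$-th crossing times. Since $\tau_{n,M}<\tau_*<\tau_{n,M+1}$, each sampled ball receives exactly $M$ nonzero kicks before time $\delta_jR_j$ when $j$ is large. The functions $Y$ converge uniformly, and the corrections \eqref{eq:corr} add up to $O(\sqrt{\delta_j})$. Hence all coordinates of the endpoints converge.
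\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:graze}]
\textbf{Step 1: The field.}
Put $\gamma=\sqrt\delta/(2\pi)$ and $K=1/(J_1\sqrt\delta)$. For a small $\rho>0$, consider the following system in the variables $(Z,\zeta,q,z)\in\mathbb{C}\times\R\times\R^{m-4}\times\R$:
\begin{equation}\label{eq:osc}
\dot Z=(\mathrm{i}-\rho\gamma)Z+F,\qquad
\dot\zeta=\rho\gamma-F,\qquad
\dot q_l=\frac{\sigma(U-\beta_l)}{J_1\rho},\qquad
\dot z=1+\zeta,
\end{equation}
where
\[
U=\frac{\Re Z+\zeta}{\rho^2},\qquad F=K\sigma(U).
\]
The trajectories used below stay in $\{|Z|<2\}$. There $\Re Z=\sigma(\Re Z+2)-2$, and likewise for $\Im Z$. On this region, \eqref{eq:osc} coincides with a field of the form \eqref{eq:G}, where $\bc$ is the direction of the $z$-axis, $\ba_0\cdot\bx=\zeta$, and the $m-1$ neurons are
\[
\sigma(\Re Z+2),\qquad\sigma(\Im Z+2),\qquad\sigma(U),\qquad\sigma(U-\beta_l)\quad(1\le l\le m-4).
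\]

\smallskip
\noindent\textbf{Step 2: Coordinates.}
Write $Z=re^{\mathrm{i}\varphi}$, and set
\[
v=\frac{1-r}{\rho},\qquad H=\frac{r+\zeta}{\rho^2},\qquad D=\frac{r(1-\cos\varphi)}{\rho^2}\ge0 .
\]
Then $U=H-D$, and \eqref{eq:osc} gives the exact equations
\begin{equation}\label{eq:polar}
\dot H=\gamma v-\frac{FD}{r},\qquad
\dot v=\gamma r-\frac{F\cos\varphi}{\rho},\qquad
\dot\varphi=1-\frac{F\sin\varphi}{r},\qquad
\dot U=-\frac{r\sin\varphi}{\rho^2}+\gamma(v+\rho D).
\end{equation}
Along a trajectory, define the slow time $\tau=\delta t/(2\pi)$ and
\begin{equation}\label{eq:chart}
Y=\delta H,\qquad g=\sqrt\delta\,v,\qquad
\Psi=\frac{\varphi-\pi-t}{K^2J_3\,\rho^3},\qquad
I=\frac{\delta^2}{2\pi\rho^2}\Big(z-\frac{\rho H}{\gamma}\Big).
\end{equation}

These coordinates are not affine, so we also need an affine version. In \eqref{eq:chart}, and in the definitions of $v$ and $H$, replace $r$ by $-\Re Z$ and $\varphi-\pi-t$ by $-\Im Z$. Together with the $q_l$, this defines an invertible affine map $A_\rho:(Z,\zeta,q,z)\mapsto\xi$. It carries the direction of the $z$-axis to that of $\be_m$. If $r=1+O(\rho)$ and $\varphi\equiv\pi+\omega\pmod{2\pi}$ with $\omega=O(\rho^3)$, then
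\begin{equation}\label{eq:flat}
-\Re Z=r+O(\rho^6),\qquad-\Im Z=\omega+O(\rho^4).
\end{equation}

Fix $\xi\in\R^m$ and start \eqref{eq:osc} at $A_\rho^{-1}(\xi)$. From now on, implied constants may depend on $\xi,\delta,R,\mu$, but not on $\rho$. Initially $\Re Z=-1+O(\rho)$ and $\Im Z=O(\rho^3)$, so we can take $\varphi(0)=\pi+O(\rho^3)$. By \eqref{eq:flat}, the initial value of $(Y,g,\Psi,q,I)$ is $\xi+O(\rho)$. We show that its value at $t=2\pi R$ is $S_\delta^{\delta R}(\xi)+O(\rho)$.

\smallskip
\noindent\textbf{Step 3: The ball.}
Let $C_0$ exceed by one all values of $|Y|/\delta$ and $|g|/\sqrt\delta$ taken by the sampled ball on $[0,\delta R]$. We work on the largest initial subinterval of $[0,2\pi R]$ on which $|H|,|v|\le C_0$.

On this interval, $r=1+O(\rho)$ and $0\le F\le KC_0$. If $F>0$, then $D<C_0$, so $\varphi$ is within $O(\rho)$ of $2\pi\mathbb{Z}$. It follows that $\dot\varphi=1+O(\rho)$, and hence that $F>0$ only on a set of times of measure $O(\rho)$. Outside that set, $\dot\varphi=1$. Therefore
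\[
\varphi=\pi+t+O(\rho^2).
\]
For a suitable constant $C$, the function $F$ thus vanishes outside the \emph{windows} $|t-t_k|<C\rho$, where $t_k=(2k-1)\pi$ and $1\le k\le R$. In slow time, the $t_k$ are the sampling times.

In a window, write $t=t_k+\rho s$, and let $H_k$ be the value of $H$ on entry. There $\dot H=O(1)$, so
\begin{equation}\label{eq:window}
H=H_k+O(\rho),\qquad D=\frac{s^2}{2}+O(\rho),\qquad U=H_k-\frac{s^2}{2}+O(\rho).
\end{equation}
Put $h=\sigma(H_k)$. By scaling, $\int_\R\sigma(H_k-s^2/2)^j\,ds=J_jh^{j+1/2}$. By \eqref{eq:polar}, $v$ decreases across the window by $KJ_1h^{3/2}+O(\rho)$. Equivalently, $g$ decreases by $h^{3/2}+O(\rho)$. Inside the window, $v$ stays within $O(\rho)$ of the interval between its entry value and that value minus $KJ_1h^{3/2}$. Outside the windows, \eqref{eq:polar} reads $dY/d\tau=g$ and $dg/d\tau=1+O(\rho)$.

By induction over the $R$ windows, $(Y,g)$ is within $O(\rho)$ of the sampled ball outside the windows, and $|H|,|v|\le C_0-1+O(\rho)$ throughout. For small $\rho$, the bound $C_0$ is never reached. All these estimates therefore hold on $[0,2\pi R]$, and $|Z|<2$ there.

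\smallskip
\noindent\textbf{Step 4: The counters.}
Since $\beta_l>0$, each $q_l$ is constant outside the windows. By \eqref{eq:window}, it increases across a window by $\sigma(h-\beta_l)^{3/2}+O(\rho)$.

For $I$, we combine $\dot z=\rho v+\rho^2H$ with \eqref{eq:polar} to get
\[
\dot I=\frac{\delta^2}{2\pi}\Big(H+\frac{FD}{\rho\gamma r}\Big).
\]
Outside the windows, this is $dI/d\tau=Y$. Across a window, $I$ increases by
\[
\frac{\delta^2K}{2\pi\gamma}\int_\R\sigma\Big(H_k-\frac{s^2}{2}\Big)\frac{s^2}{2}\,ds+O(\rho)
=\Big(1-\frac{J_2}{J_1}\Big)\delta\,h^{5/2}+O(\rho).
\]

For $\Psi$, we eliminate $\sin\varphi$ between the last two equations of \eqref{eq:polar}:
\[
K^2J_3\,\dot\Psi=\frac{F\dot U}{\rho r^2}-\frac{\gamma F\,(v+\rho D)}{\rho r^2}.
\]
In particular, $\Psi$ is constant outside the windows. We integrate the first term by parts over a window. The function $\sigma(U)$ vanishes at both ends, and $\dot r=F+O(\rho)$ inside. Thus
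\[
\int\frac{K\sigma(U)\dot U}{\rho r^2}\,dt
=\int\frac{K\sigma(U)^2\,\dot r}{\rho r^3}\,dt
=K^2\int\sigma(U)^3\,ds+O(\rho)
=K^2J_3\,h^{7/2}+O(\rho).
\]
Inside the window, we also have $F/\rho=-\dot v+O(1)$. The second term, with its sign, therefore contributes
\[
\gamma\int v\dot v\,dt+O(\rho)=\frac{\gamma}{2\delta}\,(g_+^2-g_-^2)+O(\rho).
\]
Dividing by $K^2J_3$ gives the jump of $\Psi$ in \eqref{eq:kick} and \eqref{eq:corr}, up to $O(\rho)$. This proves the assertion at the end of Step 2.

\smallskip
\noindent\textbf{Step 5: Removing the drift.}
Stop the flow at the time
\[
t_f=2\pi R-K^2J_3\,\rho^3\mu^{(3)},
\]
which does not depend on $\xi$. Between $2\pi R$ and $t_f$ we have $F=0$, and the quantities \eqref{eq:chart} change by $O(\rho^3)$. Moreover,
\[
\varphi(t_f)\equiv\pi+K^2J_3\,\rho^3\big(\Psi(t_f)-\mu^{(3)}\big)\pmod{2\pi}.
\]
By \eqref{eq:flat}, the image of the final state under $A_\rho$ is $S_\delta^{\delta R}(\xi)-\mu^{(3)}\be_3+O(\rho)$.

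No right-hand side in \eqref{eq:osc} depends on $q$ or $z$. We can thus subtract the remaining coordinates of $\mu$ by adding constants to $\dot q_l$ and $\dot z$, which only changes $\bw_0$ in \eqref{eq:G}. Transport the resulting field by $A_\rho$ and multiply it by $t_f$. We obtain a field in $\cG_m(\be_m)$, independent of $\xi$, whose time-one map sends $\xi$ to $S_\delta^{\delta R}(\xi)-\mu+O(\rho)$. Letting $\rho\to0$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\noindent\textbf{Step 1: The lower bound.}
Let $p(L+1)\le d$ and $\Phi\in\cF_d(p,L)$. At most $d$ vectors $\bw_i$ occur over all the layers, so there is a unit vector $\be$ with $\be\cdot\bw_i\ge0$ for all of them. Indeed, if they do not span $\R^d$, we take $\be$ orthogonal to their span. Otherwise they form a basis, and we normalize a vector of the dual basis. Since $\sigma\ge0$, we get $\be\cdot\Phi(\bx)\ge\be\cdot\bx$ for every $\bx$.

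Take as inputs a finite $\eta$-net of the unit sphere, with targets $\by_n=-\bx_n$. Whatever $\be$ is, some input satisfies $\be\cdot\bx_n\ge1-\eta$. For this input,
\[
|\Phi(\bx_n)-\by_n|\ge\be\cdot\Phi(\bx_n)+\be\cdot\bx_n\ge2(1-\eta).
\]
Letting $\eta\to0$ proves (i).

\smallskip
\noindent\textbf{Step 2: The case $d\ge3$, $p\ge d+1$.}
Apply Proposition~\ref{prop:core} with $m=d+1$ and $\bc=\be_m$ to the inputs $(\bx_n,0)$ and the targets $(\by_n,0)$. The first $d$ components of the field \eqref{eq:G} do not depend on the last coordinate. They define an autonomous field in $\R^d$ with $d$ neurons and a constant term, hence of width $d+1$. Its time-one map has error less than $\varepsilon$. Any unused neurons and layers are set to zero.

\smallskip
\noindent\textbf{Step 3: The case $4\le p\le d$.}
Let $k=\lceil(d+1)/p\rceil$, so that $2\le k\le L+1$. Take $d+1$ vectors that span $\R^d$ and sum to zero. Any $d$ of them are linearly independent. Split them into $k$ nonempty groups of at most $p$ vectors. Let $\bc_j$ be the sum of the $j$-th group, and let $X_j$ be a subspace of dimension $p$ that contains the group. Then
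\[
0\ne\bc_j\in X_j,\qquad\sum_j\bc_j=0,\qquad X_1+\dots+X_k=\R^d .
\]
After rotating these vectors and subspaces, we may assume that the inputs are distinct modulo $\bc_1$.

Write $\by_n-\bx_n=\sum_j\mathbf{d}_{n,j}$ with $\mathbf{d}_{n,j}\in X_j$. We may assume that, for each $j$, the $N$ points
\begin{equation}\label{eq:inter}
\bx_n+\mathbf{d}_{n,1}+\dots+\mathbf{d}_{n,j-1}
\end{equation}
are distinct modulo $\bc_j$. Indeed, since $\dim X_1\ge2$, this fails only when $(\mathbf{d}_{n,1})_n$ lies in a finite union of proper affine subspaces of $X_1^N$. An arbitrarily small change of the targets avoids this set.

We now construct fields $\bV_j\in\cG_p(\bc_j)$ on $\R^d$, with time-one maps $G_j$, one at a time. Suppose that the current points $\mathbf{z}_n=G_{j-1}\circ\dots\circ G_1(\bx_n)$ are distinct modulo $\bc_j$. A generic linear projection $\Pi$ of $\R^d$ onto $X_j$ keeps them distinct modulo $\bc_j$. This is because $\Pi$ fixes a difference that lies in $X_j$, and can send any other difference to an arbitrary point of $X_j$. Apply Proposition~\ref{prop:core} in $X_j$ to the pairs $(\Pi\mathbf{z}_n,\Pi\mathbf{z}_n+\mathbf{d}_{n,j})$, and precompose the resulting field with $\Pi$. This gives $\bV_j$ for which $G_j(\mathbf{z}_n)-\mathbf{z}_n$ is as close as we wish to $\mathbf{d}_{n,j}$.

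The errors of the successive steps add. If they are small, the current points remain close to \eqref{eq:inter}, and the construction can continue. In the end,
\[
\max_n|G_k\circ\dots\circ G_1(\bx_n)-\by_n|<\varepsilon .
\]

It remains to replace each $\bV_j$ by a field of width $p$. Write $\bV_j$ as in \eqref{eq:G} and, for $\lambda>0$, set
\[
\bV_{j,\lambda}(\bx)=\Big(\bc_j+\frac{\bw_0}{\lambda}\Big)\sigma(\ba_0\cdot\bx+\lambda)+\sum_{i=1}^{p-1}\bw_i\,\sigma(\ba_i\cdot\bx+b_i).
\]
On $\{\ba_0\cdot\bx\ge-\lambda\}$, we have $\bV_{j,\lambda}-\lambda\bc_j=\bV_j+\lambda^{-1}(\ba_0\cdot\bx)\bw_0$. By Gr\"onwall's inequality, the time-one map $G_{j,\lambda}$ of $\bV_{j,\lambda}-\lambda\bc_j$ converges locally uniformly to $G_j$ as $\lambda\to\infty$. The field $\bV_{j,\lambda}$ is invariant under translations along $\bc_j$, so its own time-one map is $G_{j,\lambda}+\lambda\bc_j$.

Put $\mathbf{s}_j=\lambda(\bc_1+\dots+\bc_j)$, and use $\bx\mapsto\bV_{j,\lambda}(\bx-\mathbf{s}_{j-1})$ as the $j$-th layer. It has width $p$, and its time-one map is
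\[
\bx\longmapsto G_{j,\lambda}(\bx-\mathbf{s}_{j-1})+\mathbf{s}_j .
\]
Since $\mathbf{s}_0=\mathbf{s}_k=0$, the $k$ layers compose to $G_{k,\lambda}\circ\dots\circ G_{1,\lambda}$. For large $\lambda$, this map has error less than $\varepsilon$.

\smallskip
\noindent\textbf{Step 4: The case $d=2$, $L\ge1$.}
As in \cite[Theorem 1]{AHZ}, we adjust the coordinates in two stages. Rotate the plane so that the inputs have distinct second coordinates, and perturb the targets so that they have distinct first coordinates. It suffices to show that one layer of width four can move points with distinct second coordinates horizontally, by approximately any prescribed amounts. The second layer then does the same vertically.

After scaling, all the points and their destinations lie in $(-1,1)^2$. Translate them vertically by $s+1$, where $s>1$, and consider the field of width four
\[
\dot x=\sigma(y-1)-\sigma(-y-1),\qquad\dot y=-\sigma(x-1)+\sigma(-x-1).
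\]
The set of points at distance $r>0$ from $[-1,1]^2$ is a periodic orbit. It consists of four segments and four quarter circles, and its period is $2\pi+8/r$. The $n$-th point and its destination lie on the top segment of the orbit with $r_n=s+x_n^{(2)}$.

The frequencies $r_n/(2\pi r_n+8)$ are rational functions of $s$ with distinct poles, so they are linearly independent as functions. For all but countably many $s$, their values are linearly independent over $\Q$. Kronecker's theorem then gives a positive time at which every point is on its top segment, as close as we wish to its destination.\qed

\subsection{Proof of Theorem~\ref{th:plane}}

The lower bound uses a form of the monotonicity lemma of Poincar\'e--Bendixson theory; see \cite[Section 7.3]{Teschl}. We include its proof at the end.

\begin{lemma}\label{lem:jordan}
Let $\bV$ be a Lipschitz field in $\R^2$. Let $\Sigma$ be a closed segment everywhere transversal to $\bV$, identified with an interval around $0$. If a forward orbit leads from a negative point of $\Sigma$ to a positive one, then no forward orbit leads from a positive point of $\Sigma$ to a negative one.
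\end{lemma}

\noindent\textbf{Step 1: The upper bound.}
We put each input on a periodic orbit that passes near every point of the disc. Rotate the plane so that the numbers $u_n=x_n^{(1)}+x_n^{(2)}\in[-2,2]$ are distinct. Divide $[-1,1]$ into $k$ equal parts. Inside each part, choose a short closed interval that contains no $x_n^{(1)}$.

Let $A$ be a $C^1$ function that vanishes outside these $k$ intervals and has range $[-4,4]$ on each of them. We can take $A'$ piecewise linear, with values proportional to $0,1,-2,1,0$ at five equally spaced nodes of each interval. Then $A'$ is a sum of $5k$ neurons.

Let $\chi(z)=\sigma(z+1)-\sigma(z-1)-1$. For $s>8$, consider the following field of width $5k+5$:
\begin{equation}\label{eq:comb}
\dot x=\chi(y+s),\qquad\dot y=-\chi(x+s)-A'(x).
\end{equation}
It conserves $W(x+s)+W(y+s)+A(x)$, where $W'=\chi$ and $W(z)=|z|$ for $|z|\ge1$. The $n$-th input lies on the level $e_n=2s+u_n$.

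If $A$ is omitted, this level is a square with rounded corners. Each side is traversed in time $e_n-2$ and each corner in time $2$, so the period is $4e_n$. Adding $A$ changes only the two arcs over $-1\le x\le1$. They become
\[
y=u_n-x-A(x)\qquad\text{and}\qquad y=-2s-u_n+x+A(x).
\]
On both arcs $|y+s|>1$, so $|\dot x|=1$ as before. The orbit is therefore still periodic with period $4e_n$.

Over each of the $k$ short intervals, the first arc takes every height in $[-1,1]$. Hence the orbit of $\bx_n$ contains a point within $2/k$ of $\by_n$. The frequencies $1/(8s+4u_n)$ have distinct poles as functions of $s$, so we can choose $s$ to make them linearly independent over $\Q$. By Kronecker's theorem, the inputs come arbitrarily close to the selected points at a common positive time.

This shows that $E_2(p,0)\le2/k$ whenever $p\ge5k+5$. For $p\ge14$, we take $k=\lfloor p/5\rfloor-1\ge p/14$. For $p<14$, we use $E_2(p,0)\le2$.

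\smallskip
\noindent\textbf{Step 2: The dataset for the lower bound.}
Divide $[-\frac12,\frac12]^2$ into $4p^2$ square cells of side $\ell=1/(2p)$, and put $r=\ell/180$. In each cell, mark the four points obtained by adding $\pm\frac\ell4\be_1$ or $\pm\frac\ell4\be_2$ to its centre. For each marked point $\bc$, include the four pairs
\[
(\bc+r\mathbf{u},\ \bc-r\mathbf{u}),\qquad\mathbf{u}\in\{\pm\be_1,\pm\be_2\}.
\]
This gives $64p^2$ pairs in the unit disc. They are interpolated in time $T$ by the sum of the vortices
\[
\frac{\pi}{T}\,\min\Big\{1,\ \sigma\Big(2-\frac{|\bx-\bc|}{r}\Big)\Big\}\,(\bx-\bc)^\perp,
\]
where $\perp$ denotes rotation by $\pi/2$. The vortices have disjoint supports, and their sum has Lipschitz constant at most $3\pi/T$.

\smallskip
\noindent\textbf{Step 3: The obstruction.}
Suppose that the time-one map $\Phi$ of a field $\bV$ of width $p$ has error less than $r/2=1/(720p)$ on this dataset. A line meets the interiors of at most $4p-1$ cells. So some cell is not cut by any of the lines $\ba_i\cdot\bx+b_i=0$ with $\ba_i\ne0$, and $\bV$ is affine on that cell.

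Let $V_0$ be the largest value of $|\bV|$ at its four marked points, attained at $\bc$. If $V_0=0$, then $\bV$ vanishes on the cell and the error is at least $2r$. Hence $V_0>0$. Each column of the linear part of $\bV$ has norm at most $4V_0/\ell$, so the linear part has norm at most $6V_0/\ell$. Therefore
\[
|\bV(\bx)-\bV(\bc)|\le\frac{V_0}{10}\qquad\text{for }|\bx-\bc|\le3r .
\]
Take orthonormal coordinates centred at $\bc$ in which $\bV(\bc)=V_0\be_1$. In the disc of radius $3r$, orbits are graphs over the first axis with slope at most $1/9$ in absolute value. The segment $\Sigma=\{0\}\times[-2r,2r]$ is transversal to $\bV$.

One of the four directions $\mathbf{u}$ has $u^{(2)}\ge1/\sqrt2$ in these coordinates. A point $\bx$ within $r/2$ of $r\mathbf{u}$ satisfies
\[
|x^{(1)}|<1.21\,r,\qquad0.2\,r<x^{(2)}<1.5\,r .
\]
Following its orbit forwards or backwards to $\Sigma$ changes its height by less than $0.14\,r$. So it is joined to $\Sigma$ by an orbit arc that stays in the open upper half of the disc. Likewise, a point within $r/2$ of $-r\mathbf{u}$ is joined to $\Sigma$ by an arc in the open lower half.

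Apply this to $r\mathbf{u}$ and to $\Phi(r\mathbf{u})$. The two arcs belong to the same trajectory and are disjoint. Their time intervals contain $0$ and $1$ respectively, so the first precedes the second. Thus a forward orbit leads from a positive point of $\Sigma$ to a negative one. The same argument for $-r\mathbf{u}$ gives a forward orbit from a negative point to a positive one. This contradicts Lemma~\ref{lem:jordan}.\qed

\begin{proof}[Proof of Lemma~\ref{lem:jordan}]
By transversality, an orbit arc of finite duration meets $\Sigma$ finitely often. The given orbit therefore has two consecutive intersections with $\Sigma$, first $u\le0$ and then $u'>0$. The arc between them and the segment $[u,u']$ form a Jordan curve $\Gamma$. Let $O$ be the component of $\R^2\setminus\Gamma$ that orbits enter when they cross $(u,u')$, and let $O'$ be the other component.

In a thin flow box around $\Sigma$, the arc appears only on the outgoing side at $u$ and on the incoming side at $u'$. Consequently, $O$ contains the points of $\Sigma$ above $u'$ and the points just after $u'$ on its orbit. In the same way, $O'$ contains the points of $\Sigma$ below $u$ and the points just before $u$ on its orbit.

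By uniqueness of solutions, an orbit that starts off $\Gamma$ can first meet $\Gamma$ only in $[u,u')$, and it then arrives from $O'$. Hence $O$ is forward invariant. The orbit of a positive point of $\Sigma$ lies in $O$ at all positive times, while every negative point of $\Sigma$ lies in $\Gamma\cup O'$. This proves the lemma.
\end{proof}

\end{document}
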